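# A short global convergence proof for a fractional trust region method with nonlinear equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem of Zhu, Ni, and Zhang for the fractional trust region method. The hypotheses are theirs: the functions are continuously differentiable, the iterates, model matrices, and horizontal vectors are bounded, the constraint gradients are uniformly independent, the trust region stays uniformly away from the poles of the model, and the subproblems are solved exactly. Evaluating the model at a single point gives one inequality that controls the penalty parameter, feasibility, and optimality together. The proof also replaces the lower limit in the original theorem by a limit, so every accumulation point is a KKT point.

**Keywords:** Equality constrained optimization; Fractional model; Trust region method; Exact penalty function; Global convergence

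## 1 Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

$$\text{s.t.}\quad C(x)=0, \tag{1.2}$$

where $f:R^n\to R$ and $C:R^n\to R^m$ $(m\le n)$ are continuously differentiable. Let $A(x)$ be the transposed Jacobian of $C$. At an iterate $x_k$ we write $g_k=\nabla f(x_k)$, $C_k=C(x_k)$, and $A_k=A(x_k)$.

A trust region may contain no solution of the linearized constraints. Vardi [1] and Byrd, Schnabel, and Shultz [2] dealt with this by relaxing the constraints; see also [3, Sect. 15.4]. Sun and Yuan [4] combined the relaxation with the conic model of Davidon [5]. Zhu, Ni, and Zeng [6] extended the conic model to the fractional model

$$\psi_k(s)=h_k(s)g_k^Ts+\frac12h_k^2(s)s^TB_ks,\qquad h_k(s)=\frac{1+c_k^Ts}{(1-a_k^Ts)(1-b_k^Ts)}, \tag{1.3}$$

where $B_k$ is symmetric and $a_k,b_k,c_k\in R^n$ are bounded horizontal vectors.

Zhu, Ni, and Zhang [7] applied this model to (1.1)–(1.2). Under the conditions listed in Assumption 2.1 below, their Theorems 3.1–3.3 state that

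$$\lim_{k\to\infty}\|C_k\|=0,\qquad \liminf_{k\to\infty}\big\|(Q_k^{(2)})^Tg_k\big\|=0,\qquad \liminf_{k\to\infty}\|g_k-A_k\lambda_k\|=0. \tag{1.4}$$

Here the columns of $Q_k^{(2)}$ are an orthonormal basis of the null space of $A_k^T$, and $\lambda_k$ is the least squares multiplier. They derive a Cauchy-type bound on the model reduction by a one-dimensional maximization and a lemma from [4]. For the two separate proofs of feasibility and optimality they refer to [4], and our description of that paper follows theirs. Such a staged analysis is the usual one for composite-step methods [2, 3]. Recent work on related algorithms also treats feasibility as a stage of its own [8, 9].

In this paper the stages are replaced by the single inequality (2.7). It shows that the penalty parameter is eventually constant and that

$$\mathrm{Pred}_k\ge\gamma\Delta_k\big(\|C_k\|_1+\|g_k-A_k\lambda_k\|^2\big), \tag{1.5}$$

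where $\mathrm{Pred}_k$ is the predicted reduction, $\Delta_k$ is the radius, and $\gamma>0$ is a constant. Since (1.5) holds at every iteration, feasible or not, one argument then gives all of (1.4), with limits in place of lower limits. We need no null space reduction, no one-dimensional maximization, and no preliminary feasibility theorem. No result from the literature is used in the proof.

Several ingredients are borrowed. Our comparison point lies on the ray used in [7, Lemma 3.1], and we estimate the model there as in the analysis of gradient descent with a fixed step. Bounding the penalty parameter by comparing the model with the linearized gain in feasibility is standard [2, 3]. The residual in (1.5) is used by Curtis, O'Neill, and Robinson [10] for a stochastic SQP method. The last step adapts the classical argument for unconstrained problems in which the iterates are confined to a ball; see Thomas [11], Shultz, Schnabel, and Byrd [12], and [13, Theorem 4.6]. Our contribution is the reduction of the constrained theorem to (2.7).

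Section 2 describes the subproblem and proves the basic inequality. Section 3 states the algorithm and proves convergence. Section 4 gives an example on the role of the horizontal vectors, and Sect. 5 concludes. The symbol $\|\cdot\|$ denotes the Euclidean norm.

## 2 The fractional trust region subproblem

At a point $x$ where $A=A(x)$ has full column rank, define

$$\lambda(x)=(A^TA)^{-1}A^T\nabla f(x),\qquad p(x)=\nabla f(x)-A\lambda(x),\qquad \pi(x)=\|C(x)\|_1+\|p(x)\|^2 .$$

Such a point is a KKT point of (1.1)–(1.2) exactly when $\pi(x)=0$. Let $\lambda_k,p_k,\pi_k$ be the values at $x_k$, and put $l_k=-A_k(A_k^TA_k)^{-1}C_k$. The vector $p_k$ is the orthogonal projection of $g_k$ onto the null space of $A_k^T$. Hence

$$A_k^Tl_k=-C_k,\quad A_k^Tp_k=0,\quad l_k^Tp_k=0,\quad g_k^Tp_k=\|p_k\|^2,\quad \|p_k\|=\big\|(Q_k^{(2)})^Tg_k\big\|\le\|g_k\|. \tag{2.1}$$

Fix $\iota\in(0,1)$ and $\Delta_{\max}>0$. Given a radius $\Delta_k\in(0,\Delta_{\max}]$, which is written $\tilde\Delta_k$ in [7], let $\theta_k$ be the largest number in $(0,1]$ with $\theta_k\|l_k\|\le\iota\Delta_k$. The subproblem is

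$$\min_{s\in R^n}\psi_k(s)\qquad\text{s.t.}\quad A_k^Ts+\theta_kC_k=0,\quad \|s\|\le\Delta_k. \tag{2.2}$$

Every feasible $s$ reduces the linearized constraint violation by the same amount,

$$v_k:=\|C_k\|_1-\|C_k+A_k^Ts\|_1=\theta_k\|C_k\|_1. \tag{2.3}$$

**Assumption 2.1**

(i) The sequences $\{x_k\}$, $\{B_k\}$, and $\{(A_k^TA_k)^{-1}\}$ are bounded.

(ii) For a constant $\epsilon_1\in(0,1)$ and all $k$,

$$\max\{\|a_k\|,\|b_k\|,\|c_k\|\}\,\Delta_k\le\epsilon_1. \tag{2.4}$$

(iii) The trial step $s_k$ solves (2.2).

(iv) The sequences $\{a_k\}$, $\{b_k\}$, and $\{c_k\}$ are bounded.

Conditions (i)–(iii) are the hypotheses of [7, Lemma 3.1], under which Theorems 3.1–3.3 of [7] are stated. Condition (iv) is part of the definition of the model in [7], where it follows equation (1.12). We do not require $B_k$ to be positive definite.

**Lemma 2.1** *Under Assumption 2.1, there is a constant $K\ge1$ such that, for all $k$,*

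$$\Delta_k\le K,\qquad \|g_k\|\le K,\qquad \|l_k\|\le K,\qquad \|l_k\|\le K\|C_k\|_1, \tag{2.5}$$

$$|\psi_k(s)-g_k^Ts|\le K\|s\|^2\quad\text{whenever }\|s\|\le\Delta_k. \tag{2.6}$$

*Proof* The sequences $\{g_k\}$ and $\{C_k\}$ are bounded, and $\|l_k\|^2=C_k^T(A_k^TA_k)^{-1}C_k$. This gives (2.5). Let $H$ bound the norms of the horizontal vectors. For $\|s\|\le\Delta_k$, condition (2.4) gives $|h_k(s)|\le2/(1-\epsilon_1)^2$ and

$$|h_k(s)-1|=\frac{|(a_k+b_k+c_k)^Ts-(a_k^Ts)(b_k^Ts)|}{(1-a_k^Ts)(1-b_k^Ts)}\le\frac{4H\|s\|}{(1-\epsilon_1)^2}.$$

Since $\psi_k(s)-g_k^Ts=(h_k(s)-1)g_k^Ts+\frac12h_k^2(s)s^TB_ks$, we obtain (2.6) for $K$ large enough. □

The next lemma is the basic inequality.

**Lemma 2.2** *Under Assumption 2.1, let $\mu=\iota(1-\iota)/K^2$ and $M=3K^3$. Then, for all $k$,*

$$\psi_k(s_k)+\frac{\mu}{2}\Delta_k\pi_k\le Mv_k. \tag{2.7}$$

*Proof* Put $t=\mu\Delta_k$. Then $Kt\le\min\{\frac12,\ \iota\Delta_k,\ (1-\iota)\Delta_k\}$. By (2.5), we have $t\le1$ and $t\|l_k\|\le\iota\Delta_k$, so $t\le\theta_k$. We also have $t\|p_k\|\le(1-\iota)\Delta_k$, so the point

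$$w=\theta_kl_k-tp_k$$

is feasible for (2.2). From (2.1), (2.5), and (2.6),

$$\begin{aligned}
\psi_k(s_k)\le\psi_k(w)&\le g_k^Tw+K\|w\|^2\\
&=\theta_kg_k^Tl_k+K\theta_k^2\|l_k\|^2-t(1-Kt)\|p_k\|^2\\
&\le2K^2\theta_k\|l_k\|-\frac t2\|p_k\|^2\\
&\le2K^3v_k-\frac t2\|p_k\|^2 .
\end{aligned}$$

Since $t\le\theta_k$, we have $\frac t2\|C_k\|_1\le K^3v_k$. Adding the two inequalities gives (2.7). □

## 3 Global convergence

Steps are tested with the merit function $P_\sigma(x)=f(x)+\sigma\|C(x)\|_1$. The method of [7] has the following form.

**Algorithm 3.1**

*Step 0.* Choose $x_1\in R^n$, $\Delta_1\in(0,\Delta_{\max}]$, $\sigma_0>0$, $0<\iota_1<\iota_2<1$, and $0<\delta_1<1<\delta_2$. Set $k=1$.

*Step 1.* If $\pi_k=0$, stop.

*Step 2.* Choose $B_k,a_k,b_k,c_k$, and compute $s_k$ from (2.2).

*Step 3.* Set

$$\sigma_k=\begin{cases}\sigma_{k-1},&\text{if }\psi_k(s_k)\le\frac12\sigma_{k-1}v_k,\\ \max\{2\sigma_{k-1},\,2\psi_k(s_k)/v_k\},&\text{otherwise.}\end{cases} \tag{3.1}$$

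*Step 4.* Compute $\rho_k=\mathrm{Ared}_k/\mathrm{Pred}_k$, where

$$\mathrm{Ared}_k=P_{\sigma_k}(x_k)-P_{\sigma_k}(x_k+s_k),\qquad \mathrm{Pred}_k=\sigma_kv_k-\psi_k(s_k).$$

*Step 5.* Set

$$\Delta_{k+1}=\begin{cases}\delta_1\Delta_k,&\text{if }\rho_k\le\iota_1,\\ \min\{\delta_2\Delta_k,\Delta_{\max}\},&\text{if }\rho_k\ge\iota_2\text{ and }\|s_k\|=\Delta_k,\\ \Delta_k,&\text{otherwise.}\end{cases} \tag{3.2}$$

*Step 6.* Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\iota_1$, and $x_{k+1}=x_k$ otherwise. Increase $k$ by one and return to Step 1.

*Remark 1* In [7], the matrix $B_k$ comes from a damped BFGS update, and the horizontal vectors come from interpolation formulas followed by a rescaling that enforces (2.4). We allow any choice satisfying Assumption 2.1. We omit the two initial line search iterations of [7], which only supply a starting point. The stopping tolerance is zero, as it must be for a statement about limits.

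**Lemma 3.1** *Under Assumption 2.1, the update (3.1) is well defined and changes the penalty parameter only finitely many times. Moreover, there is a constant $\gamma>0$ such that, for all $k$,*

$$\mathrm{Pred}_k\ge\gamma\Delta_k\pi_k. \tag{3.3}$$

*Proof* By (2.7), $\psi_k(s_k)\le Mv_k$. So the second case of (3.1) can occur only if $v_k>0$ and $\sigma_{k-1}<2M$. Each occurrence at least doubles the parameter, which proves the first assertion.

In both cases $\psi_k(s_k)\le\frac12\sigma_kv_k$, and hence $\mathrm{Pred}_k\ge\frac12\sigma_0v_k$. Also $\mathrm{Pred}_k\ge-\psi_k(s_k)$. Therefore (2.7) gives

$$\frac\mu2\Delta_k\pi_k\le Mv_k-\psi_k(s_k)\le\Big(\frac{2M}{\sigma_0}+1\Big)\mathrm{Pred}_k. \qquad\square$$

In particular, $\mathrm{Pred}_k>0$ whenever Step 4 is reached.

**Theorem 3.1** *Under Assumption 2.1, either Algorithm 3.1 stops at a KKT point, or $\lim_{k\to\infty}\pi_k=0$.*

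*Proof* Suppose that the algorithm does not stop. By Lemma 3.1, we may discard finitely many iterations and assume that $\sigma_k=\sigma$ for all $k$. Let $S=\{k:\rho_k\ge\iota_1\}$ be the set of accepted iterations. Since $P_\sigma$ is bounded on $\{x_k\}$, inequality (3.3) gives

$$\iota_1\gamma\sum_{k\in S}\Delta_k\pi_k\le\sum_k\big(P_\sigma(x_k)-P_\sigma(x_{k+1})\big)<\infty. \tag{3.4}$$

The derivatives of $f$ and $C$ are uniformly continuous on a closed ball containing all the points $x_k$ and $x_k+s_k$. By (2.3), (2.6), and the mean value theorem,

$$\begin{aligned}
|\mathrm{Ared}_k-\mathrm{Pred}_k|&\le|f(x_k+s_k)-f(x_k)-g_k^Ts_k|+K\|s_k\|^2\\
&\quad+\sigma\|C(x_k+s_k)-C_k-A_k^Ts_k\|_1\\
&\le\Delta_k\,\omega(\Delta_k),
\end{aligned} \tag{3.5}$$

where $\omega$ is a nondecreasing function, independent of $k$, with $\omega(r)\to0$ as $r\to0$. Finally, the smallest eigenvalue of $A(x)^TA(x)$ is bounded away from zero on $\{x_k\}$, and hence on its compact closure $X$. Thus $\pi$ is uniformly continuous on $X$.

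Assume that $\pi_k\ge2\varepsilon$ for some $\varepsilon>0$ and infinitely many $k$. Choose $r>0$ so small that $\omega(r)<(1-\iota_1)\gamma\varepsilon$ and that $|\pi(x)-\pi(y)|\le\varepsilon$ for all $x,y\in X$ with $\|x-y\|\le r$. By (3.4), there is an index $j$ with

$$\pi_j\ge2\varepsilon,\qquad \sum_{k\in S,\ k\ge j}\Delta_k\pi_k\le\varepsilon r. \tag{3.6}$$

Then $\pi_k\ge\varepsilon$ for all $k\ge j$, by induction. Indeed, if $\pi_i\ge\varepsilon$ for $j\le i<k$, then (3.6) gives

$$\|x_k-x_j\|\le\sum_{i\in S,\ j\le i<k}\Delta_i\le r,$$

and so $\pi_k\ge\pi_j-\varepsilon\ge\varepsilon$.

If $k\ge j$ and $\Delta_k\le r$, then (3.3) and (3.5) give $|\rho_k-1|\le\omega(r)/(\gamma\varepsilon)<1-\iota_1$, so the radius is not reduced. Hence $\Delta_k\ge\min\{\Delta_j,\delta_1r\}$ for all $k\ge j$. The terms of the sum in (3.6) are therefore bounded away from zero, and $S$ is finite. But then (3.2) gives $\Delta_{k+1}=\delta_1\Delta_k$ for all large $k$, contradicting the lower bound on $\Delta_k$. □

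The next statement contains Theorems 3.1–3.3 of [7].

**Theorem 3.2** *If Assumption 2.1 holds and Algorithm 3.1 does not stop, then*

$$\lim_{k\to\infty}\|C_k\|=0,\qquad \lim_{k\to\infty}\big\|(Q_k^{(2)})^Tg_k\big\|=\lim_{k\to\infty}\|g_k-A_k\lambda_k\|=0,$$

*and every accumulation point of $\{x_k\}$ is a KKT point of (1.1)–(1.2).*

*Proof* The limits follow from Theorem 3.1 and (2.1). The last assertion follows from the continuity of $\pi$ on $X$. □

*Remark 2* The optimality of $s_k$ was used only in the inequality $\psi_k(s_k)\le\psi_k(w)$. Both theorems therefore remain true if Assumption 2.1(iii) is weakened as follows: $s_k$ is feasible for (2.2), and its model value is no larger than that of the best feasible point on the ray $\{\theta_kl_k-tp_k:t\ge0\}$. Any approximate solver can be safeguarded in this way. Without the safeguard, we make no claim about the approximate steps of [7, Subalgorithm 2.1]. The convergence hypotheses of [7] also take $s_k$ to be the solution of the subproblem.

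## 4 An example

Condition (iv), which [7] states with the model and does not repeat with the theorems, cannot simply be dropped from Theorem 3.1. Let $e_1,e_2$ be the coordinate vectors of $R^2$, and take

$$f(x)=e_1^Tx,\qquad C(x)=e_2^Tx,\qquad x_1=0,\qquad \Delta_1\le0.1,\qquad \iota_1=0.5,\qquad \epsilon_1=0.9.$$

Choose $B_k=I$, $a_k=-0.9e_1/\Delta_k$, and $b_k=c_k=0$, so that (2.4) holds.

Suppose that $x_k=0$ and $\Delta_k\le0.1$. The feasible steps are $s=-te_1$ with $|t|\le\Delta_k$, and

$$\psi_k(s)=-y+\tfrac12y^2,\qquad y=\frac{t}{1-0.9t/\Delta_k}.$$

Here $y$ increases with $t$, and its largest value is $10\Delta_k\le1$. Hence $s_k=-\Delta_ke_1$, $\mathrm{Ared}_k=\Delta_k$, and $\mathrm{Pred}_k\ge5\Delta_k$. Thus $\rho_k\le0.2$ and the step is rejected. By induction, $x_k=0$ and $\pi_k=1$ for all $k$, although (i)–(iii) hold. The example concerns a free choice of horizontal vectors, not the particular interpolation formulas of [7].

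## 5 Conclusions

Under Assumption 2.1, the convergence theorem for the fractional trust region method follows from one comparison point and one summation, and the whole sequence of KKT residuals tends to zero. The form of the model enters only through (2.6). The same proof therefore covers the conic case $b_k=c_k=0$ and the quadratic case $a_k=b_k=c_k=0$.

## References

1. Vardi, A.: A trust region algorithm for equality constrained minimization: convergence properties and implementation. SIAM J. Numer. Anal. **22**(3), 575–591 (1985)
2. Byrd, R.H., Schnabel, R.B., Shultz, G.A.: A trust region algorithm for nonlinearly constrained optimization. SIAM J. Numer. Anal. **24**(5), 1152–1170 (1987)
3. Conn, A.R., Gould, N.I.M., Toint, P.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
4. Sun, W.Y., Yuan, Y.X.: A conic trust-region method for nonlinearly constrained optimization. Ann. Oper. Res. **103**, 175–191 (2001)
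5. Davidon, W.C.: Conic approximations and collinear scalings for optimizers. SIAM J. Numer. Anal. **17**(2), 268–281 (1980)
6. Zhu, H., Ni, Q., Zeng, M.L.: A quasi-Newton trust region method based on a new fractional model. Numer. Algebra Control Optim. **5**(3), 237–249 (2015)
7. Zhu, H., Ni, Q., Zhang, X.: A simple approximated solution method for solving fractional trust region subproblems of nonlinearly equality constrained optimization. J. Inequal. Appl. **2020**, 25 (2020)
8. Sun, S., Nocedal, J.: A trust-region algorithm for noisy equality constrained optimization. arXiv:2411.02665 (2024)
9. Pei, Y., Wang, J., Fu, S., Li, Z., Lin, Y.: A second-order descent algorithm for nonlinear optimization problem with general equality constraints. arXiv:2610.21673 (2026)
10. Curtis, F.E., O'Neill, M.J., Robinson, D.P.: Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. arXiv:2112.14799 (2021)
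11. Thomas, S.W.: Sequential estimation techniques for quasi-Newton algorithms. Ph.D. thesis, Cornell University (1975)
12. Shultz, G.A., Schnabel, R.B., Byrd, R.H.: A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties. SIAM J. Numer. Anal. **22**(1), 47–67 (1985)
13. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
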